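# Sharp Thresholds for Order Determination of a Large Dimensional Dynamic Factor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $R_t=\sum_{i=0}^q\Lambda_if_{t-i}+e_t$, $t=1,\dots,T$, be an $n$-dimensional dynamic model with $k$ factors and noise variance $\sigma^2$, where $n/T\to c>0$. Let $Q$ be the Gram matrix of the loadings. Bai, Wang, Xue and Harding (2015) estimate $k$ and $q$ by counting outliers of symmetrized auto-cross covariance matrices. This requires $\lambda_{\min}(Q)>\sigma^2\sqrt c$ and further conditions on $Q$. We construct polynomial-time estimators that are consistent under the single loading condition
$$\lambda_{\min}(Q)>\sigma^2\sqrt{c/(q+1)},$$
and prove that no estimator can lower this constant. We also find, for each individual $Q$, the exact threshold for determining $q$ and the exact threshold for determining $k$. The two can differ. When $q\ge1$, one eigenvalue above $\sigma^2\sqrt c$ suffices for both orders for almost every $Q$, however small the other eigenvalues are. The estimators need only fourth moments, and use neither $\sigma^2$ nor bounds on $k$, $q$ or the loadings.

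## 1 Introduction

An $n$-dimensional series follows a dynamic $k$-factor model with lag $q$ if
$$R_t=\sum_{i=0}^q\Lambda_if_{t-i}+e_t=\Lambda F_t+e_t,\qquad t=1,\dots,T.\tag{1.1}$$
Here $\Lambda=(\Lambda_0,\dots,\Lambda_q)$ is a nonrandom $n\times r$ matrix, $r=k(q+1)$, and $F_t$ stacks $f_t,\dots,f_{t-q}$. The data are real and $^*$ denotes transposition. Put $Q_n=\Lambda^*\Lambda$. Pure noise has orders $(0,0)$. An estimator of an order is *consistent* if it is correct with probability tending to one. We assume throughout:

- (a) $k$, $q$ and $\sigma^2>0$ are fixed and unknown, and $n/T\to c\in(0,\infty)$.
- (b) All the vectors $f_t$, $e_t$ are independent and centered, with $\mathrm Ef_tf_t^*=I_k$ and $\mathrm Ee_te_t^*=\sigma^2I_n$.
- (c) For a constant $\kappa$, $\mathrm E\|f_t\|^4\le\kappa$ and $\mathrm{Var}(e_t^*Xe_t)\le\kappa\operatorname{tr}XX^*$ for all $n\times n$ matrices $X$.

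The noise condition in (c) holds when the coordinates are independent with bounded fourth moments. It also permits dependent coordinates.

Bai et al. (2015) determine the orders from the matrices
$$\Phi_n(\tau)=\frac1{2T}\sum_{t}(R_tR_{t+\tau}^*+R_{t+\tau}R_t^*),$$
building on Jin et al. (2014) and Wang et al. (2015). Suppose $Q_n\to Q$. The number of outliers of $\Phi_n(0)$ estimates $k(q+1)$, provided that every eigenvalue of $Q$ exceeds $\sigma^2\sqrt c$ (Baik and Silverstein, 2006). The counts at lags $q$ and $q+1$ then separate $k$ from $q$. The count at lag $q$ is derived when $Q$ commutes with a certain lag matrix, or in the limit $Q^{-1}=0$.

Li, Wang and Yao (2017) and Tieplova and Loubaton (2021) later located phase transitions for other matrices built from autocovariances. These results describe particular spectral methods. The criteria of Bai and Ng (2007), Hallin and Liška (2007) and Lam and Yao (2012) are justified, in regime (a), for factors of diverging strength. For static factors, Onatski, Moreira and Hallin (2014) showed that spikes below $\sigma^2\sqrt c$ cannot be detected consistently.

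We show that $\sigma^2\sqrt c$ is not the barrier when $q\ge1$, and we identify the true one. Suppose $Q$ is positive definite. After a rotation, the factors split into smallest possible groups whose loadings are mutually orthogonal at all lags. Give each group the strength $\|\sum_h\Gamma_h\otimes\Gamma_h\|_o$, where $\Gamma_h$ are the autocovariances of its contribution to $R_t$. Then:

1. The lag $q$ can be determined if the strongest group is above $c\sigma^4$, and cannot if it is below.
2. The number $k$ can be determined if the weakest group is above $c\sigma^4$, and cannot if it is below.
3. Both can be determined if $\liminf\lambda_{\min}(Q_n)>\sigma^2\sqrt{c/(q+1)}$, even for unbounded $Q_n$. This constant is optimal.

Theorems 3.1 and 3.2 give the precise statements, which also cover singular $Q$. We do not treat equality in the thresholds. Consistency is in probability, and the estimators are designed for the limit, with no claim about their accuracy at moderate $n$.

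Several ingredients have earlier sources. Our statistics are cycle sums of the kind used by Mossel, Neeman and Sly (2015) and Kong and Valiant (2017). Li (2025) used weighted cycles to go below the spectral threshold for two correlated rank-one spiked matrices. Completely positive maps govern weak recovery by message passing in Rossetti and Reeves (2023), and Yang, Sen and Lu (2026) obtain sharp spectral thresholds for multi-view spiked Wigner models. The last three papers concern detection or recovery of a signal from several matrices. Here we must exclude every model of lower order, using one time series whose factors may have very different strengths.

Section 2 collects known facts and Section 3 states the theorems. Section 4 shrinks the strong factors and estimates $\sigma^2$. Sections 5 and 6 estimate $q$ and $k$. Section 7 proves optimality and Section 8 gives examples. Lemmas 3.1, 3.2, 4.1, 5.1 and 5.2 are proved in the Appendix.

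We write $\|\cdot\|$, $\|\cdot\|_o$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\langle X,Z\rangle=\operatorname{tr}X^*Z$. Eigenvalues $\lambda_i$ are in decreasing order, and $\preceq$ is the semidefinite order. The constant $K$ may change between occurrences and does not depend on $n$.

## 2 Some known results

**Lemma 2.1** (Wold decomposition). *A centered stationary Gaussian vector process whose autocovariances vanish beyond lag $q'$ can be written as $\sum_{i=0}^{q'}C_iu_{t-i}$, where the $u_t$ are i.i.d. $N(0,I_{k'})$ and $C_0$ has rank $k'$.*

Here $u_t$ is the standardized innovation. The matrix $\sum C_iz^i$ has rank $k'$ for all but finitely many $z$, so $k'$ is the maximal rank of the spectral density.

**Lemma 2.2** (Maurey, 1991). *If $y$ is a standard Gaussian vector and $\mathcal B$ is a Borel set, then $\mathrm P(y\in\mathcal B)\,\mathrm P(\operatorname{dist}(y,\mathcal B)\ge t)\le e^{-t^2/4}$ for $t>0$.*

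**Lemma 2.3** (Renegar, 1992). *Solvability of $s$ polynomial inequalities of degree at most $D\ge2$ in $p$ real unknowns can be decided with $(sD)^{O(p)}$ real arithmetic operations and comparisons.*

**Lemma 2.4** (Cauchy–Schwarz inequality for tensors). *Place a tensor at each vertex of a finite multigraph without loops, with one index for each incident edge. Multiply the tensors and sum over all indices. The absolute value of the result is at most the product of their Frobenius norms.*

To see this, merge two vertices at a time, summing over all the edges that join them. Each merger is a matrix product.

## 3 Components, thresholds and main results

A *system* of dimension $d$ is a finitely supported sequence $A=(A_h)_{h\in\mathbb Z}$ of real $d\times d$ matrices with $A_{-h}=A_h^*$. Its *lag* is the least $p\ge0$ such that $A_h=0$ for all $h>p$. Its *rank* is
$$\operatorname{rk}A=\max_{|z|=1}\operatorname{rank}\sum_hA_hz^h.$$
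The maximum is attained at all but finitely many $z$, so the rank is additive over direct sums. For two systems put
$$A\boxtimes G=\sum_hA_h\otimes G_h,\qquad\rho(A)=\|A\boxtimes A\|_o.$$
The matrix $A\boxtimes G$ is symmetric and represents the map $X\mapsto\sum_hA_hXG_h^*$. When $G=A$ we call this map $\Psi_A$.

For a word $w=(h_1,\dots,h_\ell)$ let $A_w=A_{h_1}\cdots A_{h_\ell}$. Then
$$p_\ell(A,G):=\operatorname{tr}\big[(A\boxtimes G)^\ell\big]=\sum_{w}\operatorname{tr}A_w\operatorname{tr}G_w.\tag{3.1}$$
Letting $\ell\to\infty$ through even values gives two facts. First, replacing pairs $A_{\pm h}$ by zero does not increase $\rho(A)$. Second, $\|A\boxtimes G\|_o^2\le\rho(A)\rho(G)$, and hence $\rho(A\oplus G)=\max\{\rho(A),\rho(G)\}$. We also have
$$\sum_h\|A_h\|_F^2=\langle I,\Psi_A(I)\rangle\le d\,\rho(A).\tag{3.2}$$

A subspace is *invariant* if every $A_h$ preserves it. Its orthogonal complement is then invariant too. Thus $A$ is an orthogonal sum of *irreducible* systems, that is, systems with no nontrivial invariant subspace. The nonzero summands are the *components* of $A$. Two systems are *similar* if $G_h=PA_hP^{-1}$ for a single matrix $P$. Similar systems have the same lag, rank and $\rho$. By the Jordan–Hölder theorem, the list of components is unique up to order and similarity.

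**Lemma 3.1.** *Let $A$ and $G$ be nonzero irreducible systems.*

*(i) There is a positive definite $X_A$ with $\Psi_A(X_A)=\rho(A)X_A$.*

*(ii) If $\rho(G)\le\rho(A)$ and $\rho(A)$ is an eigenvalue of $A\boxtimes G$, then $A$ and $G$ are similar.*

Part (i) is a form of the Perron–Frobenius theorem of Evans and Høegh-Krohn (1978). Part (ii) is the analogue of a standard fact about matrix product states (Cirac et al., 2017). The Appendix proves these real versions.

Let $J_h=\mathrm EF_{t+h}F_t^*$. Its $(a,b)$ block is $\mathbf 1_{a-b=h}I_k$, for $0\le a,b\le q$. For $Q\succeq0$ of size $k(q+1)$ define the system
$$\Gamma(Q)=(Q^{1/2}J_hQ^{1/2})_{h\in\mathbb Z}.$$
Up to an isometry, $\Gamma(Q_n)$ is the autocovariance sequence of $\Lambda F_t$. On the unit circle $\sum_hJ_hz^h$ is nonnegative definite of rank $k$. Therefore $\Gamma(Q)$ has rank at most $k$ and lag at most $q$.

Call $Q$ *minimal* if $\operatorname{rk}\Gamma(Q)=k$ and $\Gamma_q(Q)\ne0$. Every positive definite $Q$ is minimal. By Lemma 2.1, a Gaussian model with $k\ge1$ and non-minimal $Q$ can be rewritten with smaller orders. For minimal $Q$ define
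$$\rho_{\rm lag}(Q)=\max\{\rho(A):A\text{ is a component of }\Gamma(Q),\ A_q\ne0\},$$
$$\rho_{\min}(Q)=\min\{\rho(A):A\text{ is a component of }\Gamma(Q)\}.$$

**Lemma 3.2.** *Let $Q$ be positive definite.*

*(i) The invariant subspaces of $\Gamma(Q)$ are the spaces $\mathbb R^{q+1}\otimes V$, where $V\subset\mathbb R^k$ is preserved by all $k\times k$ blocks of $Q$. Hence the components are systems $\Gamma(Q^{(g)})$ of lag $q$, where $Q^{(g)}$ is the restriction of $Q$ to a group of rotated factors.*

*(ii) $\rho(\Gamma(Q))\ge\max\{\lambda_{\max}(Q)^2,\ (q+1)(\operatorname{tr}Q/r)^2\}$, and $\rho_{\min}(Q)\ge(q+1)\lambda_{\min}(Q)^2$.*

*(iii) If $k=1$ and $Q=\operatorname{diag}(\theta_0,\dots,\theta_q)$, then $\rho(\Gamma(Q))=\sum_i\theta_i^2$.*

From now on put $v=c\sigma^4$.

**Theorem 3.1.** *Assume (a)–(c). The estimators $\hat k,\hat q$ in (5.3), which depend only on the data, have the following properties.*

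*(i) If $Q_n\to Q$, $Q$ is minimal and $\rho_{\rm lag}(Q)>v$, then $\mathrm P(\hat q=q,\ \hat k\le k)\to1$.*

*(ii) If $Q_n\to Q$, $Q$ is minimal and $\rho_{\min}(Q)>v$, then $\mathrm P(\hat q=q,\ \hat k=k)\to1$.*

*(iii) If $\liminf\lambda_{\min}(Q_n)>\sqrt{v/(q+1)}$, then $\mathrm P(\hat q=q,\ \hat k=k)\to1$. Here $Q_n$ need not converge or be bounded.*

For the converse, take Gaussian factors and noise with $\sigma^2$ known. Call two Gram matrices $Q,Q'$, each with its own orders, *indistinguishable* if there are prior distributions on $\{\Lambda:\Lambda^*\Lambda=Q\}$ and $\{\Lambda:\Lambda^*\Lambda=Q'\}$ under which the two laws of the data are mutually contiguous.

If such $Q,Q'$ differ in one order, no estimator of that order is consistent for all loadings with these Gram matrices. Indeed, consistency along every sequence of loadings implies uniform consistency, and hence consistency under both priors. This contradicts contiguity.

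**Theorem 3.2.** *Let $Q$ be minimal.*

*(i) If $q\ge1$ and $\rho_{\rm lag}(Q)<v$, then $Q$ is indistinguishable from a model with smaller lag.*

*(ii) If $\rho_{\min}(Q)<v$, then $Q$ is indistinguishable from a model with fewer factors.*

*(iii) For $0<\beta<1$, the matrices $\beta\sqrt{v/(q+1)}\,I_{k(q+1)}$, $k\ge1$, $q\ge0$, are pairwise indistinguishable.*

## 4 Shrinkage of strong factors and estimate of $\sigma^2$

Let $m=\lfloor(\log n)^{1/5}\rfloor$, and take $n$ so large that $m\ge\max\{r,3\}$. For each *level* $j=2,\dots,m$ put
$$T_j=\lfloor T/j\rfloor,\qquad S_j=\frac1{T_j}\sum_{t\le T_j}R_tR_t^*,\qquad W_j=(I_n+S_j/j)^{-1/2},\qquad\tilde Q_j=\Lambda^*W_j^2\Lambda.$$
Define also
$$\hat\sigma^2=\frac1n\sum_{i>m}\lambda_i(S_m),\qquad\phi_j(x)=\frac{jx}{j+2x+2\sigma^2}.$$
Let $\mathcal F_j$ be generated by $f_t,e_t$ with $t\le T_j$. Both $W_j$ and $\hat\sigma^2$ are $\mathcal F_j$-measurable.

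**Lemma 4.1.** *For any sequence of loadings there are events $\mathcal A_j\in\mathcal F_j$ with $\mathrm P(\bigcap_{j=2}^m\mathcal A_j)\to1$ such that, on $\mathcal A_j$,*
$$|\hat\sigma^2-\sigma^2|\le m^2n^{-1/2},\qquad\|\tilde Q_j\|_o\le Kj,\qquad\phi_j(Q_n)\preceq\tilde Q_j\preceq Q_n.\tag{4.1}$$
*The constant $K$ does not depend on $j$ or on the loadings.*

Thus multiplying the later observations by $W_j$ caps the factor strengths at $Kj$. For large $j$ it barely weakens the weak factors.

## 5 Estimation of $q$

Fix a level $j$. Put $B=m^2$ and $N=\lfloor(T-T_j)/B\rfloor-2m$. After time $T_j$, take $B$ consecutive segments of length $N+2m$. Let $\mathcal I_b$ consist of the middle $N$ times of segment $b$. Define a system $\hat C_b$ of lag at most $m$ by
$$\hat C_b(h)=W_j\Big(\frac1N\sum_{t\in\mathcal I_b}R_{t+h}R_t^*-\mathbf 1_{h=0}\,\hat\sigma^2I_n\Big)W_j,\qquad\hat C_b(-h)=\hat C_b(h)^*,\qquad0\le h\le m.$$
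Since $q\le m$, the systems $\hat C_1,\dots,\hat C_B$ are independent given $\mathcal F_j$.

The matrix $A\boxtimes\hat C_b$ is a symmetrized auto-cross covariance matrix with matrix weights. For $\tau\ge1$, the scalar weights $A_{\pm\tau}=1/2$ give $\Phi_n(\tau)$ for one block of the shrunken data.

Fix an enumeration of all systems with rational entries. Let $\mathcal T_m$ consist of those among the first $m$ whose dimension and lag are at most $m$. Each rational system belongs to $\mathcal T_m$ for all large $n$. For $A\in\mathcal T_m$ and $m\le\ell\le2m$ put
$$Y_{j\ell}(A)=\frac1{(B)_\ell}\sum_{b_1,\dots,b_\ell\ {\rm distinct}}\operatorname{tr}\prod_{i=1}^\ell(A\boxtimes\hat C_{b_i}),\qquad\hat v_j=\frac{\hat\sigma^4n}{BN},\tag{5.1}$$
where $(B)_\ell=B(B-1)\cdots(B-\ell+1)$.

**Lemma 5.1.** *For all large $n$, uniformly in $j,\ell,A$ and the loadings, we have on $\mathcal A_j$*
$$\mathrm E\Big[\big(Y_{j\ell}(A)-p_\ell(A,\Gamma(\tilde Q_j))\big)^2\,\Big|\,\mathcal F_j\Big]\le Km^3\big(\hat v_j\rho(A)\big)^\ell.$$

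Say that a system $G$ *fits at level $j$* if
$$|Y_{j\ell}(A)-p_\ell(A,G)|\le m^4\big(\hat v_j\rho(A)\big)^{\ell/2}\qquad\text{for all }A\in\mathcal T_m,\ m\le\ell\le2m.\tag{5.2}$$
A pair $(k',q')\in\{0,\dots,m\}^2$ is *admissible* if, for each $j$, there is $Q'\succeq0$ with orders $(k',q')$ such that $\Gamma(Q')$ fits at level $j$. For $k'=0$ this refers to the zero system. Define
$$\hat q=\min\{q':(k',q')\text{ is admissible for some }k'\},\qquad\hat k=\min\{k':(k',\hat q)\text{ is admissible}\}.\tag{5.3}$$
Both are set to zero if no pair is admissible.

Let $\Omega_n$ be the event that, for every $j$, $\mathcal A_j$ occurs and $\Gamma(\tilde Q_j)$ fits at level $j$. There are at most $2m^3$ triples $(j,\ell,A)$. Lemmas 4.1 and 5.1 and Chebyshev's inequality give
$$\mathrm P(\Omega_n^c)\le o(1)+Km^3\cdot m^3/m^8\to0.$$
On $\Omega_n$ the true pair is admissible. Hence $\hat q\le q$, and $\hat q=q$ implies $\hat k\le k$. The following deterministic lemma will exclude underestimation.

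**Lemma 5.2.** *Let $\Gamma_n\to\Gamma$ and $G_n\to G$ be sequences of systems with fixed dimensions and bounded lags, and let $v'>0$. Suppose that for each rational system $A$ and all large $n$,*
$$|p_\ell(A,\Gamma_n)-p_\ell(A,G_n)|\le\big(v'\rho(A)\big)^{\ell/2},\qquad m\le\ell\le2m.$$
*Then $\Gamma$ and $G$ have the same components with $\rho>v'$, up to similarity and counted with multiplicity.*

**Proof of the assertions on $\hat q$ in Theorem 3.1.** It suffices to show that $\hat q=q$ everywhere on $\Omega_n$ for large $n$. If not, choose an outcome in $\Omega_n$ with $\hat q<q$ for each of infinitely many $n$. Along these outcomes all quantities are deterministic.

We first choose a level. In cases (i) and (ii) take $j=m$. By (4.1), $\tilde Q_j\to\bar Q:=Q$ and $\hat v_j\to\bar v:=v$.

In case (iii), choose $\theta$ with $\sqrt{v/(q+1)}<\theta<\liminf\lambda_{\min}(Q_n)$. Then fix $j$ so large that
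$$(q+1)\phi_j(\theta)^2>\bar v:=vj/(j-1).$$
We have $\hat v_j\to\bar v$. Since $\phi_j$ is increasing, $\phi_j(\theta)I\preceq\tilde Q_j\preceq KjI$ for large $n$. Along a subsequence $\tilde Q_j\to\bar Q$, and Lemma 3.2(ii) gives $\rho_{\min}(\bar Q)>\bar v$.

In every case $\bar Q$ is minimal and $\Gamma_n:=\Gamma(\tilde Q_j)\to\Gamma(\bar Q)$. Choose $v'>\bar v$ smaller than $\rho_{\rm lag}(\bar Q)$ in case (i), and smaller than $\rho_{\min}(\bar Q)$ in the other cases. For large $n$,
$$4m^4\hat v_j^{\ell/2}\le(v')^{\ell/2}\qquad\text{for all }\ell\ge m.\tag{5.4}$$

Since $\hat q<q$, some system $G_n$ of lag less than $q$ fits at level $j$. Its dimension may grow with $n$, so we eliminate it. For any system $A$, let $A^\circ$ be obtained by setting $A_h=0$ for $|h|\ge q$. Then
$$A\boxtimes G_n=A^\circ\boxtimes G_n,\qquad A^\circ\boxtimes\Gamma_n=A\boxtimes\Gamma_n^\circ,\qquad\rho(A^\circ)\le\rho(A).$$
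For rational $A$, apply (5.2) to both $\Gamma_n$ and $G_n$, with both $A$ and $A^\circ$. Together with (5.4), this gives for large $n$
$$|p_\ell(A,\Gamma_n)-p_\ell(A,\Gamma_n^\circ)|\le\big(v'\rho(A)\big)^{\ell/2},\qquad m\le\ell\le2m.$$
By Lemma 5.2, every component of $\Gamma(\bar Q)$ with $\rho>v'$ is similar to a component of $\Gamma(\bar Q)^\circ$. It therefore vanishes at lag $q$. This contradicts $\rho_{\rm lag}(\bar Q)>v'$. ∎

## 6 Estimation of $k$

**End of the proof of Theorem 3.1.** Consider cases (ii) and (iii). Fix $k'<k$ and $q'\ge0$. We claim that, for large $n$, the pair $(k',q')$ is nowhere admissible on $\Omega_n$. Taking $q'=q$ then proves the theorem.

Suppose the claim fails along a sequence of outcomes. Choose $j,\bar Q,\Gamma_n$ and $v'<\rho_{\min}(\bar Q)$ as in Section 5. There are matrices $Q_n'\succeq0$ with orders $(k',q')$ such that $\Gamma(Q_n')$ fits at level $j$. By (5.2) and (5.4), for each rational $A$ and large $n$,
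$$|p_\ell(A,\Gamma_n)-p_\ell(A,\Gamma(Q_n'))|\le\big(v'\rho(A)\big)^{\ell/2},\qquad m\le\ell\le2m.\tag{6.1}$$
Take $\ell=m$ and the scalar system whose only nonzero term is $A_0=1$. Then (6.1) gives
$$\|Q_n'\|_o^m\le r\|\tilde Q_j\|_o^m+(v')^{m/2}.$$
So $Q_n'$ is bounded, and along a subsequence $Q_n'\to Q'$.

All components of $\Gamma(\bar Q)$ have $\rho>v'$. By (6.1) and Lemma 5.2 they all occur in $\Gamma(Q')$, with their multiplicities. Additivity of the rank yields
$$k=\operatorname{rk}\Gamma(\bar Q)\le\operatorname{rk}\Gamma(Q')\le k',$$
a contradiction. ∎

*Remark 6.1.* The proof shows that admissibility of $(k',q')$ is a consistent test between $Q$ and any model with orders $(k',q')$ in two situations: when $q'<q$ and $\rho_{\rm lag}(Q)>v$, and when $k'<k$ and $\rho_{\min}(Q)>v$. Thus the conclusions of Theorem 3.2(i) and (ii) fail when their strict inequalities are reversed.

*Remark 6.2.* Counting a symmetric eigendecomposition at cubic cost, (5.3) takes $n^{3+o(1)}$ real operations. For a set $S$ of blocks, let $P_S$ be the sum of the products of the matrices $A\boxtimes\hat C_b$, $b\in S$, over all orderings. Then $P_S=\sum_{b\in S}P_{S\setminus\{b\}}(A\boxtimes\hat C_b)$, as in Alon, Yuster and Zwick (1995), and there are $2^B=n^{o(1)}$ sets. Also
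$$p_\ell(A,\Gamma(Q'))=\operatorname{tr}\Big[\Big(\sum_hA_h\otimes J_hQ'\Big)^\ell\Big].$$
On writing $Q'=P^*P$, condition (5.2) becomes $O(m^2)$ inequalities of degree at most $4m$ in $O(m^4)$ unknowns. Lemma 2.3 decides it in $m^{O(m^4)}=n^{o(1)}$ operations.

## 7 Optimality of the thresholds

By scaling we take $\sigma^2=1$, so that $v=c$. The next proof uses a conditioned second moment, as in Perry et al. (2018). The reverse contiguity uses the convexity argument that Talagrand (2003) applied to spin glass partition functions.

**Lemma 7.1.** *Let $x_t\in\mathbb R^d$ be a centered stationary Gaussian process whose autocovariances form a system $A$ with $\rho(A)<c$. Put $X=(x_1,\dots,x_T)$. Let $U$ be uniform on the $n\times d$ matrices with orthonormal columns, and let $\mathbf e$ be an $n\times T$ standard Gaussian matrix. If $X,U,\mathbf e$ are independent, the laws of $UX+\mathbf e$ and $\mathbf e$ are mutually contiguous.*

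*Proof.* Choose $\rho'>\rho(A)$ and $s>1$ with $s^2\rho'<c$. Let $\hat A_h=T^{-1}\sum_tx_{t+h}x_t^*$, summed over $1\le t,t+h\le T$. By the law of large numbers, the event $\mathcal G=\{\|\hat A\boxtimes A\|_o\le\rho'\}$ has probability tending to one. Conditioning $X$ on $\mathcal G$ changes the law of the data by $o(1)$ in total variation, so we may do so. The likelihood ratio with respect to the law $\mathrm P_0$ of $\mathbf e$ is then
$$L(y)=\mathrm E\exp\big(\langle y,UX\rangle-\tfrac12\|X\|_F^2\big).$$
Let $(U',X')$ be an independent copy of $(U,X)$, and put $\xi=\langle UX,U'X'\rangle=\langle U,U'X'X^*\rangle$. Gaussian integration gives
$$\mathrm E_0L^2=\mathrm Ee^\xi,\qquad\mathrm E_0\|\nabla L\|_F^2=\mathrm E\,\xi e^\xi.\tag{7.1}$$

Realize $U$ through the polar decomposition $Z=U(Z^*Z)^{1/2}$ of an $n\times d$ standard Gaussian matrix. The two factors are independent, and $\mathrm E(Z^*Z)^{1/2}=a_nI$ with $a_n^2/n\to1$. Hence $U=\mathrm E(Z\mid U)/a_n$, and Jensen's inequality gives
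$$\mathrm E(e^{s\xi}\mid X,X',U')\le\exp\big(s^2\|XX'^*\|_F^2/(2a_n^2)\big).$$
Remove the conditioning of $X'$, at the cost of a factor $\mathrm P(\mathcal G)^{-1}$. Given $X$, the $d^2$ entries of $XX'^*$ are then centered Gaussian with covariance matrix $T\,\hat A\boxtimes A$. Therefore
$$\mathrm Ee^{s\xi}\le\mathrm P(\mathcal G)^{-1}\big(1-s^2\rho'T/a_n^2\big)^{-d^2/2}=O(1).$$
Since $s>1$, both quantities in (7.1) are at most some constant $K_0$. The bound on $\mathrm E_0L^2$ shows that the law of the data is contiguous to $\mathrm P_0$.

For the reverse direction, the Paley–Zygmund inequality gives $\mathrm P_0(L\ge1/2)\ge1/(4K_0)$. By Markov's inequality, the set
$$\mathcal B=\{L\ge1/2,\ \|\nabla L\|_F\le3K_0\}$$
has $\mathrm P_0$-probability at least $1/(8K_0)$. The function $\log L$ is convex, so
$$\log L(y)\ge-\log2-6K_0\operatorname{dist}(y,\mathcal B).$$
By Lemma 2.2, $1/L$ is bounded in $\mathrm P_0$-probability. This is the reverse contiguity. ∎

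**Proof of Theorem 3.2.** Let $A^-$ be the direct sum of the components of $\Gamma(Q)$ with $\rho<c$, and let $A^+$ be the sum of the others. Denote their dimensions by $d_-$ and $d_+$. Then $\rho(A^-)<c$.

Let the columns of $O$ be an orthonormal basis of the range of $Q$ adapted to this splitting. The Gaussian process $O^*Q^{1/2}F_t$ has autocovariances $A^+\oplus A^-$. It thus consists of two independent processes $x_t^+$ and $x_t^-$. Take
$$\Lambda=\begin{pmatrix}I_{d_+}&0\\0&U\end{pmatrix}O^*Q^{1/2},$$
where $U$ is uniform on the $(n-d_+)\times d_-$ matrices with orthonormal columns. Then $\Lambda^*\Lambda=Q$.

The first $d_+$ rows of the data are independent of the remaining rows. Apply Lemma 7.1 to the latter. The law of the data is mutually contiguous with the law obtained by deleting $x^-$. By Lemma 2.1, that law is a model (1.1) with a fixed Gram matrix, with $\operatorname{rk}A^+=k-\operatorname{rk}A^-$ factors, and with the lag of $A^+$.

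In case (i), $A_q^+=0$, so the lag is smaller. In case (ii), $A^-\ne0$, so there are fewer factors. In case (iii), Lemma 3.2 shows that every component has $\rho=\beta^2c$. Each of these mixtures is therefore mutually contiguous with pure noise, and hence with each of the others. ∎

## 8 Examples

Take $\sigma^2=1$ and $Q_n\to Q$.

**Orthogonal loadings.** Let $Q$ be diagonal, with entry $\theta_{ia}>0$ for factor $a$ at lag $i$. By Lemma 3.2,
$$\rho_{\rm lag}(Q)=\max_a\sum_{i=0}^q\theta_{ia}^2,\qquad\rho_{\min}(Q)=\min_a\sum_{i=0}^q\theta_{ia}^2.$$
Counting the outliers of $\Phi_n(0)$ needs each term $\theta_{ia}^2$ to exceed $c$. Theorem 3.1 needs this only of the sums over lags.

**Generic loadings.** Let $q\ge1$. For Lebesgue-almost every positive definite $Q$, the block $Q_{00}$ has simple eigenvalues, and $Q_{11}$ has no zero entry in an eigenbasis of $Q_{00}$. By Lemma 3.2 there is then a single component, and $\rho_{\min}(Q)=\rho_{\rm lag}(Q)\ge\lambda_{\max}(Q)^2$. Both orders are therefore determined as soon as $\lambda_{\max}(Q)>\sqrt c$.

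**Distinct thresholds.** Take $c=0.9$ and $k=q=2$, as in the simulation of Bai et al. (2015). The required lower bound on $\lambda_{\min}(Q)$ falls from about $0.949$ to about $0.548$.

Now let $Q$ be diagonal with $\theta_{i1}=0.6$ and $\theta_{i2}=0.5$ for all $i$. Then $\rho_{\rm lag}=1.08$ and $\rho_{\min}=0.75$, so $q$ can be determined and $k$ cannot. Next give the two columns of $\Lambda_0$ a small fixed inner product $\varepsilon\ne0$. The two components merge, and $\rho_{\min}\to1.08$ as $\varepsilon\to0$. Both orders can now be determined, although every eigenvalue of $Q$ is still below $\sqrt c$.

## A Some proofs

### A.1 Proof of Lemma 3.1

We use the following observation. If $Z\succeq0$ and $\Psi_A(Z)\preceq\rho Z$ for some $\rho$, then $\ker Z$ is invariant. Indeed, $Zx=0$ implies $\sum_h\|Z^{1/2}A_h^*x\|^2\le0$.

(i) Put $\rho=\rho(A)$, which is positive by (3.2). For even $\ell$, (3.1) gives
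$$\operatorname{tr}\Psi_A^\ell(I)=\sum_w\|A_w\|_F^2\ge d^{-1}p_\ell(A,A)\ge\rho^\ell/d.$$
The map $\Psi_A$ is self-adjoint with norm $\rho$ and preserves nonnegative definiteness. Hence $X_0=\lim_i\rho^{-2i}\Psi_A^{2i}(I)$ exists, is nonnegative definite and is nonzero. The matrix $X_A=X_0+\Psi_A(X_0)/\rho$ satisfies $\Psi_A(X_A)=\rho X_A$. Its kernel is a proper invariant subspace, and so is zero.

(ii) Choose a real $Y\ne0$ with $\sum_hA_hYG_h^*=\rho Y$. Let $t>0$ be the largest number for which
$$Z=\begin{pmatrix}X_A&tY\\tY^*&X_G\end{pmatrix}\succeq0.$$
Then $\ker Z\ne\{0\}$. Since $\rho(G)\le\rho$, we have $\Psi_{A\oplus G}(Z)\preceq\rho Z$. So $\ker Z$ is invariant for $A\oplus G$.

As $X_A$ and $X_G$ are positive definite, the projections onto the two summands are injective on $\ker Z$. Their images are nonzero and invariant, so both are bijections. Thus $A$ and $G$ are both similar to the restriction of $A\oplus G$ to $\ker Z$. ∎

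### A.2 Proof of Lemma 3.2

(i) An invariant subspace is preserved by $\Gamma_0(Q)=Q$, hence by $Q^{\pm1/2}$, and hence by all $J_h$. For $0\le a,b\le q$ we have $J_{a-q}J_qJ_{-b}=E_{ab}\otimes I_k$, where $E_{ab}$ is a matrix unit. So the subspace has the form $\mathbb R^{q+1}\otimes V$. Such a space is preserved by all $J_h$. It is preserved by $Q$ exactly when every block of $Q$ preserves $V$.

(ii) Deleting all lags $h\ne0$ gives $\rho(\Gamma(Q))\ge\lambda_{\max}(Q)^2$. On the unit circle, $H(z)=\sum_h\Gamma_h(Q)z^h$ is nonnegative definite of rank $k$. Integrating with respect to the uniform probability measure, (3.2) and Parseval's identity give
$$r\rho(\Gamma(Q))\ge\int\|H(z)\|_F^2\ge\frac1k\int(\operatorname{tr}H(z))^2\ge\frac{(\operatorname{tr}Q)^2}k.$$
This is the second bound on $\rho(\Gamma(Q))$. Applying it to each $Q^{(g)}$ gives the bound on $\rho_{\min}$.

(iii) By (i), $A=\Gamma(Q)$ is irreducible. Since $\sum_hJ_hQ^2J_h^*=(\sum_i\theta_i^2)I$, we have $\Psi_A(Q)=(\sum_i\theta_i^2)Q$. Take the inner product with $X_A$ and use $\langle X_A,Q\rangle>0$. ∎

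### A.3 Proof of Lemma 4.1

Write $\Lambda=VQ_n^{1/2}$ with $V^*V=I_r$, and put $z_t=(Q_n+\sigma^2I)^{-1/2}V^*R_t$. Each of the sequences $z_t$ and $F_t$ is $q$-dependent, has identity covariance, and has fourth moments bounded uniformly in $\Lambda$. By Chebyshev's inequality, outside an event of probability $K/T_j$, their sample second moment matrices over $t\le T_j$ lie between $I/2$ and $2I$. Work on this event.

Then $V^*S_jV\preceq2(Q_n+\sigma^2I)$. The Schur complement formula gives $V^*W_j^2V\succeq(I+V^*S_jV/j)^{-1}$. Together with $W_j^2\preceq I$, this proves the last assertion of (4.1).

Let $\mathbf R,\mathbf F,\mathbf e$ have columns $R_t,F_t,e_t$, $t\le T_j$. From $\Lambda\mathbf F\mathbf F^*=\mathbf R\mathbf F^*-\mathbf e\mathbf F^*$ and $\|W_j\mathbf R\|_o^2\le jT_j$ we get
$$\|W_j\Lambda\|_o\le2\sqrt{2j}+2\|\mathbf e\mathbf F^*\|_F/T_j.$$
Now $\|\mathbf e\mathbf F^*\|_F^2=\sum_{s,t}(F_s^*F_t)(e_s^*e_t)$. The variables $e_s^*e_t$, $s\le t$, are uncorrelated with variances at most $Kn$. Given $\mathbf F$, this sum therefore has mean at most $KnT_j$ and variance at most $Kn\|\mathbf F\mathbf F^*\|_F^2\le KnT_j^2$. It is at most $KnT_j$ outside an event of probability $K/n$. Since $n/T_j\le Kj$, we obtain $\|\tilde Q_j\|_o\le Kj$. Summed over $j$, the exceptional probabilities so far are $O(m^2/n)$.

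Finally let $S^e=T_m^{-1}\sum_{t\le T_m}e_te_t^*$. The data matrix and the noise matrix differ by a matrix of rank at most $r\le m$. Interlacing of singular values gives
$$\operatorname{tr}S^e-\sqrt{2m}\,\|S^e\|_F\le n\hat\sigma^2\le\operatorname{tr}S^e.$$
By (c), $\mathrm E\|S^e\|_F^2\le\sigma^4n+\kappa n^2/T_m\le Kmn$ and $\mathrm{Var}(\operatorname{tr}S^e)\le Km$. Hence $\hat\sigma^2-\sigma^2=O_{\mathrm P}(mn^{-1/2})$. This gives the first assertion of (4.1), which is the same event for all $j$. ∎

### A.4 Proof of Lemma 5.1

All expectations are conditional on $\mathcal F_j$, at an outcome in $\mathcal A_j$. Write $W=W_j$ and $v_j=\sigma^4n/(BN)$. By (4.1), $(v_j/\hat v_j)^\ell\to1$ uniformly, so we may replace $\hat v_j$ by $v_j$. The case $A=0$ is trivial, and otherwise we may assume $\rho(A)=1$ by homogeneity.

Call a quantity *negligible* if it is at most $m^{Km}n^{-1/2}$ in absolute value. Since $m^{Km}=n^{o(1)}$ and $v_j$ is bounded away from zero, a negligible quantity is eventually smaller than $\min\{1,v_j^\ell\}$. At most $(2m+1)^{2m}$ words occur, and $|\operatorname{tr}A_w|\le m^m$ by (3.2). So sums of negligible terms with coefficients $\operatorname{tr}A_w$ or $\operatorname{tr}A_w\operatorname{tr}A_{w'}$ remain negligible.

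**Step 1: one block.** For the times used in the blocks put $y_t=WR_t=W\Lambda F_t+We_t$. We have $\|W\Lambda\|_o^2\le Km$ and $\|W\|_o\le1$. Expanding $y_s^*Xy_t$ into four terms and using (b) and (c) gives, for $\|X\|_F=1$,
$$\mathrm E\,y_s^*Xy_t=\sigma^2\mathbf 1_{s=t}\langle W^2,X\rangle+O(m),\qquad\mathrm{Var}(y_s^*Xy_t)\le Km^2.\tag{A.1}$$
Write $\hat C_b(h)=M_h+\Delta_b(h)$, where $\mathrm E\Delta_b(h)=0$ and
$$M_h=W\Lambda J_h\Lambda^*W+\mathbf 1_{h=0}D,\qquad D=(\sigma^2-\hat\sigma^2)W^2.$$
Here $\|D\|_o\le m^2n^{-1/2}$. Put $u=m^6$. For large $n$, $\|M_h\|_F^2\le u$, and the same holds without $D$.

Summands in $\hat C_b$ whose indices $t$ differ by more than $2m$ are independent, and $N\ge n/(Km^2)$. Thus (A.1) gives, for every $X$ and large $n$,
$$\mathrm E\langle\Delta_b(h),X\rangle^2\le\frac un\|X\|_F^2.\tag{A.2}$$
Applying this to each entry of the products yields
$$\mathrm E\|\Delta_b(h)X\|_F^2\le u\|X\|_F^2,\qquad\mathrm E\|X\Delta_b(h)\|_F^2\le u\|X\|_F^2.\tag{A.3}$$

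Let $\mathcal K$ be the tensor $\mathrm E[\Delta_b(h)_{\alpha\beta}\Delta_b(h')_{\gamma\delta}]$. View it as a matrix with rows $(\alpha,\beta)$ and columns $(\gamma,\delta)$. By (A.2) its operator norm is at most $u/n$. Contracting any one index with a unit vector leaves a matrix of rank at most $n$ and operator norm at most $u/n$. Therefore
$$\|\mathcal K\|_F\le u,\qquad\|\mathcal K^{(1)}\|_o\le un^{-1/2},\tag{A.4}$$
where $\mathcal K^{(1)}$ is any of the four $n\times n^3$ matrices whose row index is one index of $\mathcal K$.

We next show that, with $g=\operatorname{vec}(W^2)$,
$$\Big\|\mathrm E[\Delta_b(h)\otimes\Delta_b(h')]-\mathbf 1_{h=h'}\frac{\sigma^4}Ngg^*\Big\|_o\le un^{-1/2}.\tag{A.5}$$
Let $\|X\|_F=\|Z\|_F=1$ and $h^\pm=\max\{\pm h,0\}$. For $t,s\in\mathcal I_b$ put $t_1=t+h^+$, $t_2=t+h^-$, $s_1=s+h'^+$ and $s_2=s+h'^-$. Then
$$\mathrm E\langle X,\Delta_b(h)Z\Delta_b(h')^*\rangle=\frac1{N^2}\sum_{|t-s|\le2m}\Big\{\mathrm E\big[(y_{t_1}^*Xy_{s_1})(y_{t_2}^*Zy_{s_2})\big]-\langle X,\Sigma_hZ\Sigma_{h'}^*\rangle\Big\},$$
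where $\Sigma_h=\mathrm Ey_{t_1}y_{t_2}^*$ has operator norm at most $Km$. By (A.1) and $\|g\|^2\le n$, each summand equals
$$\sigma^4\mathbf 1_{t_1=s_1,\,t_2=s_2}\langle W^2,X\rangle\langle W^2,Z\rangle+O(m^2\sqrt n).$$
The indicator is one exactly when $h=h'$ and $t=s$. The total error is $O(m^3\sqrt n/N)=O(m^5n^{-1/2})$, which proves (A.5).

Now expand every factor in (5.1) and write $Y_{j\ell}(A)=Y_0+Y_1+Y_2$. The term $Y_0$ contains only factors $M$, the term $Y_2$ contains only factors $\Delta$, and $Y_1$ collects the mixed products.

**Step 2: the mean.** We have $Y_0=\sum_w\operatorname{tr}A_w\operatorname{tr}M_w$. Without $D$ this equals $p_\ell(A,\Gamma(\tilde Q_j))$. Remove $D$ from one position at a time. Since $\ell\ge3$, each resulting difference of traces is at most $\|D\|_o$ times the product of the Frobenius norms of the other factors. So $Y_0-p_\ell(A,\Gamma(\tilde Q_j))$ is negligible.

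**Step 3: mixed products.** For a fixed word, the trace of a mixed product can be rotated into the form $\operatorname{tr}(\Delta_b(h)P)$. Here $P$ is independent of $\Delta_b$ and contains a factor $M_{h'}$. Build $P$ outwards from that factor. Independence of the blocks and (A.3) give $\mathrm E\|P\|_F^2\le u^{\ell-1}$. By (A.2) the trace has second moment at most $u^\ell/n$. Minkowski's inequality now shows that $\mathrm EY_1^2$ is negligible.

**Step 4: products of fluctuations.** Write
$$Y_2=\frac1{(B)_\ell}\sum_{\mathbf b}Z_{\mathbf b},\qquad Z_{\mathbf b}=\operatorname{tr}\prod_{i=1}^\ell(A\boxtimes\Delta_{b_i}).$$
If $\mathbf b$ and $\mathbf b'$ use different sets of blocks, then $\mathrm EZ_{\mathbf b}Z_{\mathbf b'}=0$. Otherwise they define two undirected cycles on the same $\ell$ vertices.

Suppose these cycles differ. For a fixed pair of words, the expected product of the two traces is a sum as in Lemma 2.4. The multigraph is the union of the two cycles, and each vertex carries a tensor $\mathcal K$. Some two vertices are joined by exactly one edge. Merge them first. By (A.4), the merged tensor has Frobenius norm at most $u^2n^{-1/2}$. Lemma 2.4 then bounds the sum by $u^\ell n^{-1/2}$. Hence $\mathrm EZ_{\mathbf b}Z_{\mathbf b'}$ is negligible.

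For each $\mathbf b$, exactly $2\ell$ tuples $\mathbf b'$ give the same cycle. For these, $Z_{\mathbf b'}=Z_{\mathbf b}$, because the matrices $A\boxtimes\Delta_b$ are symmetric. Moreover,
$$\mathrm EZ_{\mathbf b}^2=\sum_{w,w'}\operatorname{tr}A_w\operatorname{tr}A_{w'}\ \operatorname{tr}\prod_{i=1}^\ell\mathrm E[\Delta_{b_i}(h_i)\otimes\Delta_{b_i}(h_i')].$$
Replace the factors one at a time by their approximations in (A.5). The factors and their approximations have Frobenius norm at most $u$, and $\ell\ge3$. So the error is negligible. The remaining sum is
$$(\sigma^4\|g\|^2/N)^\ell\,p_\ell(A,A)\le m^2(Bv_j)^\ell.$$
Finally $B^\ell/(B)_\ell\le(1-2/m)^{-2m}\le K$. Up to a negligible term,
$$\mathrm EY_2^2\le\frac{2\ell}{(B)_\ell}\,m^2(Bv_j)^\ell\le Km^3v_j^\ell.$$
Steps 2–4 prove the lemma. ∎

### A.5 Proof of Lemma 5.2

**Step 1: large eigenvalues agree.** We claim that for every system $A$,
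$$\text{each }x\text{ with }|x|>\sqrt{v'\rho(A)}\text{ has the same multiplicity in }A\boxtimes\Gamma\text{ and }A\boxtimes G.\tag{A.6}$$
The proof is an interpolation argument of the type used in Turán's power sum method.

First let $A$ be rational. Put $a=\sqrt{v'\rho(A)}$, $X_n=A\boxtimes\Gamma_n$ and $Z_n=A\boxtimes G_n$. Let $\chi_n$ be the product of their characteristic polynomials. Its degree $p$ is fixed. Choose a circle $\mathcal C$ around $x$ whose closed disc lies in $\{|\zeta|\ge a'\}$ for some $a'>a$ and contains no eigenvalue of the two limit matrices other than $x$. For large $n$, $|\chi_n|$ is bounded away from zero on $\mathcal C$. Define
$$\pi_n(y)=\frac1{2\pi i}\oint_{\mathcal C}\Big(\frac y\zeta\Big)^m\frac{\chi_n(\zeta)-\chi_n(y)}{\chi_n(\zeta)(\zeta-y)}\,d\zeta.$$
This is a linear combination of $y^m,\dots,y^{m+p-1}$ with coefficients $O((a')^{-m})$. At a root of $\chi_n$ it equals one if the root is inside $\mathcal C$, and zero otherwise. For large $n$, the difference of the two multiplicities in (A.6) is therefore $\operatorname{tr}\pi_n(X_n)-\operatorname{tr}\pi_n(Z_n)$. By hypothesis this is $O((a/a')^m)$, so it is zero.

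For real $A$, approximate by rational systems of the same dimension and no larger lag. Count eigenvalues in a small interval around $x$. Continuity of the eigenvalues and of $\rho$ gives (A.6).

**Step 2: large components agree.** Cancel similar components of $\Gamma$ and $G$ in pairs until no such pair is left. Spectra are additive over direct sums, so (A.6) still holds.

Suppose that some remaining component has $\rho>v'$. Among the remaining components of both systems, let $A$ have the largest $\rho$. By symmetry assume that it belongs to $\Gamma$. By Lemma 3.1(i), $\rho(A)$ is an eigenvalue of $A\boxtimes\Gamma$, and $\rho(A)>\sqrt{v'\rho(A)}$. By (A.6) it is an eigenvalue of $A\boxtimes A'$ for some remaining component $A'$ of $G$. Since $\rho(A')\le\rho(A)$, Lemma 3.1(ii) shows that $A$ and $A'$ are similar. This contradicts the cancellation. ∎
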